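\documentclass{article}
\usepackage{times}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[left=35truemm,right=35truemm]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pmx}{\pi_{\max}}

\title{Globally Convergent Alternate Estimation of a Classifier\\ and the Class-Prior in Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint estimation of a classifier and the class-prior from \emph{positive} and \emph{unlabeled} data. Kato, Xu, Niu and Sugiyama proved that alternating between the two tasks converges, given infinite data, Lipschitz densities and an unrestricted model. We show that their conclusion fails in the linear logistic model, and we give a closed-form update that converges globally in \emph{every} well-specified model with a convex set of logits and a moment bound. No smoothness is needed. In their setting, the error after $k$ rounds improves from $k^{-1/d}$ to $2^{-k/(d+1)}$. The guarantee extends to finite samples. In bounded linear and additive logistic models, both unknowns are recovered at the usual regression rate after logarithmically many convex trainings, without irreducibility. For general bounded convex models, a bisection variant reaches residual $\tau$ with $O(\tau^{-1/2}\log(1/\tau))$ trainings, and we prove that order $\tau^{-1/2}$ is necessary.
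\end{abstract}

\section{Introduction}
We study how to obtain a binary classifier together with the class-prior when only a positive sample and an unlabeled sample are observed (PU learning; \citealp{elkan}). If the class-prior $\pi$ is given, the logistic risk has an unbiased estimator that is convex in the logit \citep{duplessis}. If it is not, the joint problem is non-convex.

We work in the \emph{case-control} scenario, in which the two samples are independent. For this scenario, \citet{kato} proposed \emph{alternate estimation}: train a classifier under a tentative prior, replace the prior by the mean output on unlabeled data, and repeat. We call this rule the \emph{averaging update}. Their main theorem says that it converges from above to the largest prior that the two distributions allow. The theorem requires infinite samples, Lipschitz densities on $\mathbb{R}^d$, and a model rich enough to minimize the risk pointwise. Its proof gives the rate $O(k^{-1/d})$.

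Most other methods fall into two groups. The first estimates the maximal mixture proportion \citep{blanchard,scott,ramaswamy,nakajima}. In this group, \citet{ivanov} runs the averaging update on a fixed estimate of the density ratio. \citet{garg} alternate prior estimation with retraining, but their error bound concerns a fixed classifier. The maximal mixture proportion equals $\pi$ only under \emph{irreducibility}, that is, when the posterior comes arbitrarily close to one. The second group identifies $\pi$ from the form of the posterior, such as a linear logit \citep{lancaster,ward,liu} or a block additive one \citep{block}. Its likelihood is not concave. It is maximized by EM or by concave-convex procedures \citep{wawrzenczyk}, which are local methods; \citet{liu} recommend multiple starting points. The guarantees of \citet{song} take $\pi$ as known.

In this paper, we prove a global convergence theorem for alternate estimation that covers both kinds of identification (Theorem~\ref{thm:pop}). It asks that a convex model contain the posterior, rather than all functions. We then prove a finite-sample version (Theorem~\ref{thm:fin}) and determine, up to a logarithm, the worst-case number of trainings that the problem requires (Theorems~\ref{thm:bis} and~\ref{thm:low}). To our knowledge, no global guarantee was previously available for alternating between the prior and a classifier in such restricted models.

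One ingredient is borrowed from single-index learning: a predictor that is calibrated and first-order optimal is accurate even when the link function is unknown \citep{kalai,kakade,gopalan,gollakota}. Those methods refit the link or recalibrate the predictor. We do neither. We show that the calibration error measures how far the tentative prior can safely be lowered.

\section{Formulation of PU Learning}
In this section, we fix the sampling model and the risk.

Let $P_1$ and $P_{-1}$ be the class-conditional laws on a measurable space $\mathcal{X}$, and let $0<\pi<1$. We observe two independent i.i.d.\ samples
\[
\{\bm{x}_i\}_{i=1}^{n}\sim P_1,\qquad \{\bm{x}'_i\}_{i=1}^{n'}\sim P=\pi P_1+(1-\pi)P_{-1}.
\]
We write $\E_1$ and $\E_X$ for expectations under $P_1$ and $P$, and $\|\cdot\|$ for the norm of $L_2(P)$. A hat on a quantity defined by expectations denotes its sample version. The ratio $r=\mathrm{d}P_1/\mathrm{d}P$ is at most $1/\pi$, and the posterior is $p(y=+1|\bm{x})=\pi r(\bm{x})$.

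Let $\sigma(t)=1/(1+e^{-t})$, and let $\lambda=\sigma^{-1}$ be the logit, with $\lambda(0)=-\infty$. A \emph{model} $\F$ is a set of measurable functions $f:\mathcal{X}\to[0,1)$. Under a tentative prior $\kappa\in(0,1]$, the logarithmic PU risk is
\[
R^{\kappa}(f)=-\kappa\,\E_1[\lambda(f)]-\E_X[\log(1-f)].
\]
One \emph{training} is one minimization of $R^\kappa$, or of $\hat R^\kappa$, over $\F$. The analysis of \citet{kato} corresponds to the \emph{unrestricted model} $\F_\epsilon$ of all measurable $f$ with $0\le f\le 1-\epsilon$. There the minimizer is $\min(\kappa r,1-\epsilon)$.

\section{Alternate Estimation}
In this section, we define the new update, analyze it in population, and then turn to finite samples. All proofs are in the Appendix.

\subsection{Algorithm in Population}
The true prior and posterior satisfy $\pi\E_1[(\pi r)^m]=\E_X[(\pi r)^{m+1}]$ for every integer $m\ge0$. The averaging update uses only $m=0$. We use every $m$. For a pair $(\kappa,f)$, put
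\[
D_m=\kappa\,\E_1[f^m]-\E_X[f^{m+1}],\qquad S=\sum_{m\ge0}(D_m)_+,\qquad W=\E_X[(1-f)^{-2}],
\]
where $f^0=1$ and $(a)_+=\max(a,0)$. Let $b\le1$ be an upper bound on the members of $\F$; the choice $b=1$ is always allowed. Round $k$ has two steps:
\begin{itemize}
\item Put $\kappa=\pi^{(k)}$, and let $f=f^{(k)}$ minimize $R^\kappa$ over $\F$.
\item Update the prior by
\begin{equation}\label{update}
\pi^{(k+1)}=\min\left\{\frac{\kappa}{\sqrt{1+8S/W}},\ \ \inf_{m\ge0}\frac{b\,\E_X[f^m]}{\E_1[f^m]}\right\}.
\end{equation}
\end{itemize}
There is no step size, and we may always start from $\pi^{(0)}=1$. The first term of (\ref{update}) is new and gives global convergence. The second is the usual ratio bound on a mixture proportion \citep{blanchard,garg}. We use it only for speed in the unrestricted model.

\subsection{Convergence to the Largest Compatible Class-prior}
In this subsection, we identify the limit of (\ref{update}) and bound the rate of convergence.

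\paragraph{Assumptions:} We place no regularity condition on the densities. Our conditions concern the model.
\begin{asm}\label{a1}
If $f,f'\in\F$ and $0<t<1$, then $\sigma((1-t)\lambda(f)+t\lambda(f'))\in\F$. Moreover, $\F$ is closed in $L_2(P)$, and each $R^\kappa$ attains its minimum on $\F$.
\end{asm}
\begin{asm}\label{a2}
There is $B<\infty$ such that $\E_X[(1-f)^{-2}]\le B^2$ for all $f\in\F$.
\end{asm}
\begin{asm}\label{a3}
We have $sr\in\F$ for some $s>0$.
\end{asm}
Assumption~\ref{a3} holds whenever $\F$ contains the true posterior. The model $\F_\epsilon$ satisfies all three assumptions for every distribution, with $b=1-\epsilon$ and $B=1/\epsilon$.

\begin{dfn}[Largest compatible class-prior]
Let
\[
\pmx=\max\{s>0: sr\in\F\},\qquad \eta=\pmx r,\qquad \rho(\kappa)=\inf_{f\in\F}\|\kappa r-f\|.
\]
For $0<\mu\le1$ and $q\ge1$, we say that $(\mu,q)$-growth holds if $\rho(\kappa)\ge\mu(\kappa-\pmx)^q$ for all $\kappa\in[\pmx,1]$.
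\end{dfn}
The maximum exists because $\F$ is closed. For $\F_\epsilon$ it equals $(1-\epsilon)/\operatorname{ess\,sup}r$, which is the limit in the theorem of \citet{kato}. If $\F$ contains the true posterior and identifies the prior, then $\pmx=\pi$ and $\eta$ is the posterior. Section~\ref{sec:ex} gives examples.

\subsubsection{Theoretical Convergence Guarantee:}
The main theorem rests on two lemmas, both under Assumptions~\ref{a1}--\ref{a3}.

\begin{lmm}\label{l1}
Let $\kappa\in[\pmx,1]$ and $c=\kappa/\pmx$. If $f$ minimizes $R^\kappa$ over $\F$, then
\[
\frac{S^2}{W}\ \le\ \|\kappa r-f\|^2\ \le\ \frac{c^2-1}{8}\,S .
\]
\end{lmm}

\begin{lmm}\label{l2}
Let $v_k=1-(\pmx/\pi^{(k)})^2$. If $\pi^{(k)}\in[\pmx,1]$, then $\pmx\le\pi^{(k+1)}\le\pi^{(k)}$ and
\[
v_k(v_k-v_{k+1})\ \ge\ \frac{64\pmx^4}{B^2}\,\|\pi^{(k)}r-f^{(k)}\|^2 .
\]
\end{lmm}

By Lemma~\ref{l1}, a classifier trained under too large a prior always has $S>0$. Comparing the two ends of the inequality gives an observable lower bound on the unknown factor $c$. Lemma~\ref{l2} concludes that the update can neither overshoot nor stall.

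\begin{thm}\label{thm:pop}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold, and let $\pi^{(0)}\in[\pmx,1]$.
\begin{enumerate}
\item[(i)] The sequence $\pi^{(k)}$ decreases to $\pmx$, and $\|f^{(k)}-\eta\|\to0$. Moreover,
\[
\sum_{k\ge0}\|\pi^{(k)}r-f^{(k)}\|^2\le\frac{B^2}{64\pmx^4}.
\]
\item[(ii)] Under $(\mu,q)$-growth, put $\beta=64\pmx^4(\pmx/2)^{2q}\mu^2/B^2$. Then, for $k\ge1$,
\[
\pi^{(k)}-\pmx\le
\begin{cases}
e^{-\beta k}&(q=1),\\
\big((2q-2)\beta k\big)^{-1/(2q-2)}&(q>1).
\end{cases}
\]
\item[(iii)] Let $\F=\F_\epsilon$ and $b=1-\epsilon$. Then $\E_X|\pi^{(k)}r-f^{(k)}|\le2^{-k}$ for every distribution. Suppose in addition that $P$ and $P_1$ have Lipschitz densities $p$ and $p_1$ on $\mathbb{R}^d$, and that $p_1/p$ attains its supremum at a point where $p_1>0$. Then $\pi^{(k)}-\pmx=O(2^{-k/(d+1)})$.
\end{enumerate}
\end{thm}

The additional conditions in (iii) are those used in the proof of \citet{kato}. Part (i) needs none of them.

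\paragraph{Necessity of a new update:} Theorem~\ref{thm:pop} cannot be obtained by a sharper analysis of the averaging update $\pi^{(k+1)}=\E_X[f^{(k)}]$.

\begin{prp}\label{p1}
(a) In $\F_\epsilon$, there are compactly supported densities satisfying the conditions of Theorem~\ref{thm:pop}(iii) for which the averaging update has $\pi^{(k)}-\pmx=\Omega(k^{-1/d})$ from every $\pi^{(0)}\in(\pmx,1]$.

(b) In the linear model of Proposition~\ref{p2}(b) below, suppose that the true parameter is interior to $\Theta$. Then every $\kappa$ in a neighborhood of $\pi$ is a fixed point of the averaging update.
\end{prp}

\subsection{Algorithm}
We now replace expectations by sample averages. The same data are used in every round.

\begin{asm}\label{a4}
Every $f\in\F$ takes values in $[\epsilon,1-\epsilon]$, and each $\hat R^\kappa$ attains its minimum on $\F$.
\end{asm}

We measure the size of the model by its critical radius \citep{bartlett}. Let $N=\min(n,n')\ge3$ and $\mathcal{H}=\{\lambda(f)-\lambda(f'):f,f'\in\F\}$. With independent random signs $\xi_i$, let $\mathfrak{R}(t)$ be the larger of
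\[
\E\sup_{h\in\mathcal{H},\ \|h\|\le t}\Big|\frac1n\sum_{i=1}^n\xi_ih(\bm{x}_i)\Big|
\]
and its analogue for the unlabeled sample. All suprema are assumed measurable. Given $\delta\in(0,1/4)$, fix $\zeta>0$ such that
\[
\mathfrak{R}(\zeta)\le\zeta^2\qquad\text{and}\qquad \zeta^2\ge\frac{\log(N/\delta)}{N}.
\]
This is the usual $L_2$ error bound for regression over $\F$ from $N$ fully labeled examples. In Theorems~\ref{thm:fin} and~\ref{thm:bis}, the constants $C$, $C_0$ and $C_1$ depend only on $\epsilon$.

\begin{algorithm}[tb]
\caption{Alternate Estimation by Calibration}\label{alg1}
\begin{algorithmic}
\STATE {\bfseries Input:} A tolerance $\tau>0$. Put $\kappa=1$.
\LOOP
\STATE Let $f$ minimize $\hat R^{\kappa}$ over $\F$, and compute $\hat S$ and $\hat W$ for $(\kappa,f)$.
\STATE If $\hat S\le2\tau$, return $(\hat\pi,\hat f)=(\kappa,f)$.
\STATE Replace $\kappa$ by $\kappa\,(1+\hat S/\hat W)^{-1/2}$.
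\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:fin}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold and $C_0\zeta\le\tau\le1/2$. With probability at least $1-\delta$, every iterate of Algorithm~\ref{alg1} is at least $\pmx$, the algorithm stops within $C/\tau$ rounds, and
\[
\rho(\hat\pi)^2\le C\tau(\hat\pi-\pmx+\tau),\qquad \|\hat f-\eta\|\le C(\hat\pi-\pmx+\tau).
\]
On the same event, $(\mu,q)$-growth implies
\[
(\hat\pi-\pmx)+\|\hat f-\eta\|\le C(\tau/\mu^2)^{1/(2q-1)},
\]
and for $q=1$ the algorithm stops within $C\mu^{-2}\log(1/\tau)$ rounds.
\end{thm}

The function $\rho$ is continuous and is positive on $(\pmx,1]$. Hence the estimates are consistent as $\tau,\delta\to0$ even without a growth condition. Every iterate is an upper confidence bound for $\pmx$, and no restarts are needed. The series $\hat S$ may be cut off once its geometric tail is below $\tau/2$, since the proof uses only $|\hat S-S|\le\tau$.

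\subsection{Optimal Number of Trainings}
When the prior is weakly identified, Algorithm~\ref{alg1} may stop before the residual reaches the noise level. A grid search would reach that level with about $1/\tau$ trainings. Algorithm~\ref{alg2} needs roughly the square root of this number.

\begin{algorithm}[tb]
\caption{Alternate Estimation by Bisection}\label{alg2}
\begin{algorithmic}
\STATE {\bfseries Input:} A tolerance $\tau>0$. Split $[\epsilon,1]$ into $\lceil\tau^{-1/2}\rceil$ equal closed intervals.
\FOR{each interval, $\lceil\log_2(1/\tau)\rceil$ times}
\STATE Let $\kappa$ be its midpoint, and let $f$ minimize $\hat R^\kappa$ over $\F$.
\STATE Record $(\kappa,f)$ and $\hat L=\hE_X[(f/\kappa)^2]-2\hE_1[f/\kappa]$.
\STATE Compute $\hat A=\kappa\hE_1[1/(1-f)]-\hE_X[f/(1-f)]$.
\STATE Keep the lower half of the interval if $\hat A>0$, and the upper half otherwise.
\ENDFOR
\STATE Among the records with $\hat L\le\min\hat L+C_1\tau^2$, return the pair $(\hat\pi,\hat f)$ with the largest $\kappa$.
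\end{algorithmic}
\end{algorithm}

To describe the difficulty of a given distribution, we use a modulus of continuity in the sense of \citet{donoho}:
\[
\omega(t)=\sup\big\{|\E_X[f]-\pi| : f\in\F,\ \|f/\E_X[f]-r\|\le t\big\}.
\]

\begin{thm}\label{thm:bis}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold and $C_0\zeta\le\tau\le1/C_0$. Algorithm~\ref{alg2} uses $O(\tau^{-1/2}\log(1/\tau))$ trainings. With probability at least $1-\delta$,
\[
\|\hat\pi r-\hat f\|\le C\tau,\qquad \hat\pi\ge\pmx-\sqrt\tau,\qquad |\hat\pi-\pi|\le\omega(C\tau)+C\tau.
\]
In population, the same bounds hold for every $\tau\in(0,1/C_0]$.
\end{thm}

\begin{thm}\label{thm:low}
(i) There is an absolute constant $c_0>0$ with the following property. Take any randomized method that knows $P$ and $P_1$ and accesses the model only through $k\ge1$ population trainings. Then there is a problem satisfying Assumptions~\ref{a1}--\ref{a4}, with $\epsilon=1/10$, $\pmx=\pi$ and $\rho(\kappa)\ge c_0k^{-2}|\kappa-\pi|$ for all $\kappa$, on which $|\hat\pi-\pi|\ge1/50$ with probability at least $1/2$.

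(ii) Suppose that Assumption~\ref{a4} holds and $\pi r\in\F$. Put $t_n=\sqrt{\epsilon\log(1/(4\delta))/n}$. There is a second problem, with the same $P$ and with posterior in $\F$, such that every estimator of the prior has error at least $\omega(t_n)/3$ with probability at least $\delta$ on one of the two problems.
\end{thm}

With $k$ population trainings, Algorithm~\ref{alg2} attains $\rho(\hat\pi)=O((\log k/k)^2)$. By (i), no method can guarantee $o(k^{-2})$. Part (i) also shows that a polynomial dependence on $1/\mu$ in the number of rounds is unavoidable.

For a model of fixed dimension with $n\le n'$ and $\delta=1/n$, we may take $\tau$ of the same order as $t_n$. The error bound of Theorem~\ref{thm:bis} then matches (ii) at every distribution whose posterior lies in $\F$. The match is up to constants inside and outside $\omega$ and the additive term $C\tau$.

\section{Examples}\label{sec:ex}
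In this section, we verify linear growth in three standard situations and state the resulting rates.

\begin{prp}\label{p2}
In each case below, Assumptions~\ref{a1}--\ref{a3} and $(\mu,1)$-growth hold for some $\mu>0$. In (b) and (c), also $\pmx=\pi$.
\begin{enumerate}
\item[(a)] \emph{Anchor set.} The model is any one satisfying Assumptions~\ref{a1}--\ref{a3}, and $P(\eta=b)>0$.
\item[(b)] \emph{Linear model.} $\F=\{\sigma(\bm{\theta}^\top\bm{z}):\bm{\theta}\in\Theta\}$, where $\bm{z}=(1,\bm{x}^\top)^\top$ and $\Theta\subset\mathbb{R}^{d+1}$ is compact and convex. The law $P$ has a Lebesgue density, $\E_X[e^{t|X|}]<\infty$ for all $t$, and the posterior is a non-constant member of $\F$.
\item[(c)] \emph{Additive model.} $\mathcal{X}=[0,1]^d$, and $P$ has a density bounded away from zero. Assumptions~\ref{a1} and~\ref{a4} hold, and all logits have the form $\sum_jg_j(x_j)$. The posterior lies in $\F$ and has at least two components that are not a.e.\ constant.
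\end{enumerate}
\end{prp}

\paragraph{Linear models:} Case (b) covers both models used by \citet{kato}, with and without a bias term, when $\Theta$ is convex. It also covers their two-Gaussian example, whose logit is $4x+\lambda(\pi)$. There (\ref{update}) converges geometrically to $\pi$, whereas the averaging update has an interval of fixed points.

If $\mathcal{X}$ is compact, Assumption~\ref{a4} holds and $\mathfrak{R}(t)\le Ct\sqrt{(d+1)/N}$. Algorithm~\ref{alg1} with $\tau=C_0\zeta$ then gives
\[
|\hat\pi-\pi|+\|\hat f-p(y=+1|\cdot)\|\le\frac{C}{\mu^2}\sqrt{\frac{d+\log(N/\delta)}{N}}
\]
after $O(\mu^{-2}\log N)$ convex trainings. Here the posterior is bounded away from one, so every consistent estimator of the maximal mixture proportion is inconsistent for $\pi$.

\paragraph{Additive models:} Let the components range over H\"older balls of order $\alpha>1/2$, with $d$ and $\delta$ fixed. The standard entropy bound gives $\zeta=O(N^{-\alpha/(2\alpha+1)})$. The prior and the posterior are then recovered at this univariate regression rate, again after $O(\mu^{-2}\log N)$ trainings.

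\section{Discussion and Conclusion}
In this paper, we showed that alternate estimation converges globally in convex models once the prior is updated from the calibration error of the classifier. The result contains the setting of \citet{kato}, improves its polynomial rate to a geometric one, and carries over to finite samples. We also found the worst-case number of trainings up to a logarithm.

Our results are theoretical, and we report no experiments. They require Assumption~\ref{a3}, and identification through the form of the posterior is sensitive to misspecification \citep{ward}. The statistical lower bound matches only in fixed dimension, and we do not claim that Theorem~\ref{thm:fin} is optimal for $q>1$. Convex hulls of bounded networks fit our assumptions on the logits, but training a single deep network does not. That case remains open.

\appendix

\section{Proof of Lemma~\ref{l1}}
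Throughout the Appendix, for a pair $(\kappa,f)$ we write
\[
g=\lambda(f),\quad g^*=\lambda(\eta),\quad \Delta=\kappa r-f,\quad c=\kappa/\pmx,\quad y=\kappa-\pmx,\quad v=1-c^{-2}.
\]
We also write $I(h)=\kappa\E_1[h]-\E_X[fh]=\E_X[\Delta h]$, so that $D_m=I(f^m)$. Since $v=y(\kappa+\pmx)/\kappa^2$,
\begin{equation}\label{yv}
y\le v\le 2y/\pmx\qquad\text{for }\kappa\in[\pmx,1].
\end{equation}

\begin{proof}
\emph{Lower bound.} Let $w$ be the sum of $f^m$ over those $m$ with $D_m>0$. Then $0\le w\le1/(1-f)$, and $S=\E_X[\Delta w]$ by dominated convergence. The Cauchy--Schwarz inequality gives $S^2\le W\|\Delta\|^2$. This holds for every $f\in\F$.

\emph{First-order condition.} Put $\ell(g)=\log(1+e^g)-\kappa rg$, with $0\cdot\infty=0$, so that $R^\kappa(f)=\E_X[\ell(g)]$. By Assumption~\ref{a2}, no risk equals $-\infty$. Since $r$ and $r\log r$ are bounded, $R^\kappa(\eta)$ is finite. Hence $R^\kappa(f)$ is finite, and $f>0$ a.e.\ on $U=\{r>0\}$.

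Let $g_t=(1-t)g+tg^*$ and $\varphi(t)=\E_X[1_U\ell(g_t)]$. The function $\varphi$ is finite and convex on $[0,1]$. For $0<t<1$ we have $g_t=-\infty$ off $U$, so
\[
\varphi(t)=R^\kappa(\sigma(g_t))\ge R^\kappa(f)=\varphi(0)-\E_X[1_{U^c}\log(1-f)].
\]
Convexity gives $\limsup_{t\downarrow0}\varphi(t)\le\varphi(0)$. Thus $f=0$ and $\Delta=0$ a.e.\ off $U$, and we restrict all integrals to $U$. As $t\downarrow0$, the integrable functions $(\ell(g_t)-\ell(g))/t$ decrease to $-\Delta(g^*-g)$. Their means are non-negative. By monotone convergence, the limit is integrable and
\begin{equation}\label{foc}
I(g^*-g)\le0.
\end{equation}

\emph{Upper bound.} We have $\Delta=c(\eta-f/c)$ and $\lambda'\ge4$. Therefore
\begin{equation}\label{mono}
\frac4c\Delta^2\le\Delta\big(g^*-\lambda(f/c)\big)=\Delta(g^*-g)+\Delta\,\psi_c(f),
\end{equation}
where
\begin{equation}\label{series}
\psi_c(f)=\log\frac{c-f}{1-f}=\sum_{m\ge0}a_mf^m,\qquad a_m=\int_0^{\log c}e^{-ms}\,\mathrm{d}s.
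\end{equation}
Indeed, expanding the logarithms gives $a_0=\log c$ and $a_m=(1-c^{-m})/m$ for $m\ge1$. For $c\ge1$, all $a_m$ lie in $[0,\log c]$. Hence $I(\psi_c(f))=\sum_ma_mD_m\le S\log c$. We integrate (\ref{mono}), multiply by $2c$, and use $2c\log c\le c^2-1$ to get
\begin{equation}\label{key}
8\|\Delta\|^2\le(c^2-1)S+2c\,I(g^*-g).
\end{equation}
Together with (\ref{foc}), this proves the lemma.
\end{proof}
Under Assumption~\ref{a4} all logits are bounded, so (\ref{key}) holds for every $f\in\F$ and $\kappa\in[\pmx,1]$, whether or not $f$ is a minimizer.

\section{Proof of Lemma~\ref{l2}}
\begin{proof}
Lemma~\ref{l1} gives $1+8S/W\le c^2$; this is trivial if $S=0$. So the first term of (\ref{update}) lies in $[\pmx,\kappa]$. The second term is at least $\pmx$, because $0<\pmx\E_1[f^m]=\E_X[\eta f^m]\le b\,\E_X[f^m]$.

The first term also gives $v_k-v_{k+1}\ge8S/(c^2W)$. The upper bound of Lemma~\ref{l1} reads $v_kS\ge8\|\Delta\|^2/c^2$. Hence $v_k(v_k-v_{k+1})\ge64\|\Delta\|^2/(c^4W)$. Finally, $c\le1/\pmx$ and $W\le B^2$.
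\end{proof}

\section{Proof of Theorem~\ref{thm:pop}}
\begin{proof}
(i) By Lemma~\ref{l2} and induction, $\pi^{(k)}$ decreases to some $s\ge\pmx$. Since $0\le v_k\le1$, summing the inequality of Lemma~\ref{l2} gives the bound on the series. In particular, $\|f^{(k)}-sr\|\to0$. As $\F$ is closed, $sr\in\F$, and so $s=\pmx$.

(ii) By growth and (\ref{yv}), $\|\pi^{(k)}r-f^{(k)}\|\ge\mu(\pmx v_k/2)^q$. Lemma~\ref{l2} gives $v_{k+1}\le v_k-\beta v_k^{2q-1}$. For $q=1$, this yields $v_k\le e^{-\beta k}$. For $q>1$ and $v_{k+1}>0$, convexity of $v\mapsto v^{2-2q}$ yields $v_{k+1}^{2-2q}\ge v_k^{2-2q}+(2q-2)\beta$. We sum over $k$ and use $\pi^{(k)}-\pmx\le v_k$.

(iii) Here (\ref{update}) moves at least as far as the step of \citet{dinkelbach}, and we apply the potential argument of \citet{radzik}. Define
\[
T_\kappa=\{\kappa r\ge b\},\qquad H(\kappa)=P_1(T_\kappa),\qquad G(\kappa)=\E_X[(\kappa r-b)_+]=\kappa H(\kappa)-bP(T_\kappa).
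\]
Since $f=\min(\kappa r,b)$, we have $G(\kappa)=\E_X|\Delta|$. Let $\kappa=\pi^{(k)}>\pmx$ and $\kappa'=\pi^{(k+1)}$. Then $G(\kappa)$ and $H(\kappa)$ are positive. As $m\to\infty$, $(f/b)^m\to1_{T_\kappa}$, so
\[
\kappa'\le\frac{bP(T_\kappa)}{H(\kappa)}=\kappa-\frac{G(\kappa)}{H(\kappa)}.
\]
Moreover,
\[
G(\kappa)\ge\E_X[(\kappa r-b)1_{T_{\kappa'}}]=G(\kappa')+(\kappa-\kappa')H(\kappa').
\]
These inequalities give $G(\kappa')/G(\kappa)+H(\kappa')/H(\kappa)\le1$. Hence $G(\kappa')H(\kappa')\le G(\kappa)H(\kappa)/4$. Since $G\le H\le1$ and $G(\pmx)=0$, we obtain $G(\pi^{(k)})\le2^{-k}$.

The last step follows \citet{kato}. Let $\bm{x}^*$ maximize $p_1/p$. The function $\kappa p_1-bp$ equals $y\,p_1(\bm{x}^*)$ at $\bm{x}^*$, and it is Lipschitz uniformly in $\kappa\le1$. So it is at least $y\,p_1(\bm{x}^*)/2$ on a ball of radius proportional to $y$. Thus $G(\kappa)=\int(\kappa p_1-bp)_+\,\mathrm{d}\bm{x}$ is at least a positive constant times $y^{d+1}$.
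\end{proof}

\section{Proof of Theorem~\ref{thm:fin}}
In this section and the next, $b=1-\epsilon$, and $C$ may change from line to line. We choose the version of $r$ for which $\eta$ is a member of $\F$. Then $\pmx=\E_X[\eta]\in[\epsilon,b]$ and $\epsilon\le r\le1/\epsilon$. The condition $C_0\zeta\le\tau\le1/2$ forces $\zeta\le1$ and $N\ge4C_0^2$.

We use the following standard facts \citep{blm} about $Z=\sup_h|\hE[h]-\E[h]|$ for an i.i.d.\ sample of size $n$.
\begin{itemize}
\item \emph{Symmetrization.} $\E Z$ is at most twice the Rademacher average of the class.
\item \emph{Contraction.} Composition with $L$-Lipschitz maps that vanish at zero, and that may depend on the sample point, multiplies this average by at most $2L$.
\item \emph{Talagrand's inequality.} If $|h|\le M$ and $\E[h^2]\le V$ for all $h$, then $Z\le2\E Z+K(\sqrt{Vx/n}+Mx/n)$ with probability at least $1-e^{-x}$, where $K$ is absolute.
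\item \emph{Bounded differences.} A statistic that changes by at most $M/n$ when one point changes is at most its mean plus $M\sqrt{x/(2n)}$, with probability at least $1-e^{-x}$.
\end{itemize}

\begin{lmm}\label{l3}
The following bounds hold for both samples simultaneously.

(a) Fix $s\in[\epsilon,1]$. Let $\phi(\bm{x},u)$ be $L$-Lipschitz in $u\in[\epsilon,b]$, with $|\phi(\bm{x},u)|\le L|sr(\bm{x})-u|$. With probability at least $1-\delta/N^2$,
\[
|(\hE-\E)[\phi(X,f(X))]|\le CL\zeta(\|sr-f\|+\zeta)\qquad\text{for all }f\in\F.
\]

(b) With probability at least $1-\delta/2$,
\[
\sum_{m\ge0}(m+1)b^{-m/2}\sup_{f\in\F}|(\hE-\E)[f^m]|\le C\zeta.
\]
\end{lmm}
\begin{proof}
The set $\mathcal{H}$ is convex and contains zero, so $\mathfrak{R}(t)\le t\zeta$ for $t\ge\zeta$.

(a) For $t\ge\zeta$, let $Z_t$ be the supremum of the deviation over $\{f\in\F:\|sr-f\|\le t\}$. If this set is nonempty, fix a member $f_0$. Every member satisfies $\|\lambda(f)-\lambda(f_0)\|\le Ct$. By symmetrization and contraction, the supremum of the deviations of $\phi(\cdot,f)-\phi(\cdot,f_0)$ has mean at most $CLt\zeta$. The deviation of $\phi(\cdot,f_0)$ has mean at most $CLt/\sqrt N\le CLt\zeta$.

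The functions $\phi(\cdot,f)$ are bounded by $CL$ and have second moments at most $CL^2t^2$ under both laws. Talagrand's inequality with $x=C\log(N/\delta)$ therefore gives $Z_t\le CLt\zeta$. A union bound over the at most $C\log N$ relevant values $t=2^j\zeta$ proves (a).

(b) The map $g\mapsto\sigma(g)^m$ is $mb^m$-Lipschitz on the range of the logits, and $\mathcal{H}$ is bounded. Centering at a fixed $f_0$ as above shows that the $m$th supremum has mean at most $C(m+1)b^m\zeta$. So the series has mean at most $C\zeta$. Changing one point changes it by at most $C/N$, and the bounded differences inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
We work on the event of Lemma~\ref{l3}(b) and on the events of Lemma~\ref{l3}(a) for $s=\pmx$ and the two functions $g^*-\lambda(u)$ and $u(g^*-\lambda(u))$. These events do not depend on $\kappa$. Recall that $(1-f)^{-2}=\sum_m(m+1)f^m$. For large $C_0$, all pairs $(\kappa,f)$ then satisfy $|\hat S-S|\le\tau/2$ and $|\hat W-W|\le1/2$. Since $W\ge1$, also $W\le2\hat W$.

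\emph{One training.} Let $f$ minimize $\hat R^\kappa$. Differentiating along the segment from $g$ to $g^*$ gives $\hat I(g^*-g)\le0$. Hence
\[
I(g^*-g)\le C\zeta(\|\eta-f\|+\zeta).
\]
Since $\Delta=yr+\eta-f$, the left side is at least $4\|\eta-f\|^2-C|y|\,\|\eta-f\|$. Solving this quadratic inequality gives, for every $\kappa\in(0,1]$,
\begin{equation}\label{stab}
\|f-\eta\|+\|\Delta\|\le C(|y|+\zeta).
\end{equation}
For $y\ge0$, inequality (\ref{key}) now yields
\begin{equation}\label{keyhat}
8\|\Delta\|^2\le(c^2-1)S+C\zeta(y+\zeta).
\end{equation}

\emph{No overshoot.} Suppose that $y\ge0$ and $\hat S>2\tau$. Then $S>\tau$ and $\hat S/2\le S\le2\hat S$. By (\ref{stab}),
\[
\tau<S\le\|\Delta\|/\epsilon\le C(y+\zeta).
\]
For large $C_0$, this implies $y\ge\zeta$ and $y\ge\tau/(2C)$. Enlarging $C_0$ again, the last term of (\ref{keyhat}) is at most $\tau y\le(c^2-1)S$. Therefore
\begin{equation}\label{half}
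4S^2/W\le4\|\Delta\|^2\le(c^2-1)S.
\end{equation}
It follows that $c^2\ge1+4S/W\ge1+\hat S/\hat W$. So the next iterate is at least $\pmx$, and by induction all iterates are.

\emph{Number of rounds.} In a round that does not stop, $v$ decreases by $\hat S/(c^2\hat W)\ge\epsilon^4\hat S\ge2\epsilon^4\tau$. Hence there are at most $C/\tau$ rounds. Under $(\mu,1)$-growth, (\ref{half}) and (\ref{yv}) give $S\ge4\mu^2y^2/(c^2v)\ge\epsilon^4\mu^2v$. So $v$ is multiplied by at most $1-\epsilon^8\mu^2/2$. Every such round has $v\ge y\ge\tau/(2C)$, which gives the logarithmic bound.

\emph{Output.} At termination $S\le3\tau$. Since $c^2-1\le Cy$, inequality (\ref{keyhat}) gives $\rho(\hat\pi)^2\le\|\Delta\|^2\le C\tau(y+\tau)$. The bound on $\hat f$ is (\ref{stab}). Under $(\mu,q)$-growth, either $y\le\tau$ or $\mu^2y^{2q}\le2C\tau y$. Both cases give $y+\tau\le C(\tau/\mu^2)^{1/(2q-1)}$.
\end{proof}

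\section{Proof of Theorem~\ref{thm:bis}}
\begin{proof}
The possible midpoints form a deterministic set of at most $4\tau^{-3/2}\le N$ points. We work on the event of the previous proof, and we apply Lemma~\ref{l3}(a) with $s=\kappa$ to at most four further functions for each midpoint $\kappa$. The total failure probability is at most $\delta/2+(4N+2)\delta/N^2\le\delta$.

\emph{A wrong sign implies a small residual.} Consider an initial interval that contains $\pmx$, and a pair $(\kappa,f)$ trained in it. Then $|\log c|\le\sqrt\tau/\epsilon$, so $c\ge\sqrt b$ for large $C_0$. Thus $f/c\in[\epsilon^2,\sqrt b]$, and (\ref{mono}) and (\ref{series}) remain valid even if $c<1$.

We apply Lemma~\ref{l3}(a) to $g^*-\lambda(u/c)$ and $u(g^*-\lambda(u/c))$. Using $\hat I(g^*-g)\le0$ and (\ref{mono}), we get
\[
\hat I(\psi_c(f))\ge\hat I\big(g^*-\lambda(f/c)\big)\ge\frac4c\|\Delta\|^2-C\zeta(\|\Delta\|+\zeta).
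\]
On the other hand, $\hat A=\sum_m\hat D_m$. We also have $|a_m-\log c|\le mb^{-m/2}(\log c)^2$ and $|D_m|\le b^m\|\Delta\|$. By Lemma~\ref{l3}(b),
\[
\hat I(\psi_c(f))=\sum_ma_m\hat D_m\le\hat A\log c+C\tau(\|\Delta\|+\zeta).
\]
If a bisection step discards $\pmx$, then $\hat A\log c\le0$ at that step. The last two displays then give $\|\Delta\|\le C\tau$. If no step discards it, the last midpoint has $|y|\le\tau$, and (\ref{stab}) gives the same bound. In either case, some record satisfies
\begin{equation}\label{good}
|\kappa-\pmx|\le\sqrt\tau\qquad\text{and}\qquad\|\kappa r-f\|\le C\tau.
\end{equation}

\emph{Selection.} For any record, put $e=\|f/\kappa-r\|$. Let $\hat L_0=\hE_X[r^2]-2\hE_1[r]$. The population version of $\hat L-\hat L_0$ is $e^2$. Lemma~\ref{l3}(a), applied to $u/\kappa-r$ and $(u/\kappa)^2-r^2$, gives
\[
|\hat L-\hat L_0-e^2|\le C\zeta(e+\zeta)\le e^2/2+C\tau^2.
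\]
So every record has $\hat L\ge\hat L_0-C\tau^2$, while the record in (\ref{good}) has $\hat L\le\hat L_0+C\tau^2$. For large $C_1$ that record is eligible, and hence $\hat\pi\ge\pmx-\sqrt\tau$. Every eligible record has $e^2\le2(C+C_1)\tau^2$, which proves $\|\hat\pi r-\hat f\|\le C\tau$.

Since $\E_X[r]=1$, it follows that $|\hat\pi-\E_X[\hat f]|\le C\tau$ and $\|\hat f/\E_X[\hat f]-r\|\le C\tau$. The definition of $\omega$ gives the last bound. In population, the same proof applies with all deviations, and $\zeta$, equal to zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}
\begin{proof}
(i) We use a resisting-oracle argument in the style of \citet{ny}. Let $\mathcal{X}=\{1,2\}$, let $P$ be uniform, and let $r=(1/2,3/2)$. Logits are points of $K=[\lambda(0.1),\lambda(0.9)]^2$. Define
\[
F(g)=g_1+\log(2+3e^{-g_2})=\lambda(f_1)-\lambda(f_2/3).
\]
Put $J=8k$. For $j=1,\dots,J$, put $s_j=1/5+j/(5J)$ and $\gamma_j=\lambda(s_jr)\in K$. Then $F(\gamma_j)=0$, and the second coordinates of distinct $\gamma_j$ differ by at least $1/J$. The second summand of $F$ is strongly convex in $g_2$ on $K$. Hence $F((\gamma_i+\gamma_j)/2)\le-t$ for all $i\ne j$, where $t\le1$ is a positive absolute constant times $J^{-2}$. Let
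\[
\G_0=\{g\in K:F(g)\le-t\},\qquad\G_j=\operatorname{conv}(\G_0\cup\{\gamma_j\}).
\]
Problem $j$ has model $\sigma(\G_j)$, prior $s_j$ and posterior $s_jr$. All these problems share $P$ and $P_1$, and they satisfy Assumptions~\ref{a1}--\ref{a4}.

Any $g\in\G_j$ equals $(1-a)\gamma_j+ag'$ for some $a\in[0,1]$ and $g'\in\G_0$. Convexity gives $F(g)\le-at$. Since $r_1=r_2/3$, for every $\kappa$ we have
\[
at\le|F(g)|\le C|f_1-f_2/3|\le C\|\kappa r-f\|.
\]
Also $\|f-s_jr\|\le Ca$ and $\|r\|\ge1$. Therefore $|\kappa-s_j|\le\|\kappa r-f\|+Ca\le Ct^{-1}\|\kappa r-f\|$. This proves the bound on $\rho$ and shows that $\pmx=s_j$.

Now let $g$ be the minimizer of $R^\kappa$ on $\G_0$, which is unique by strict convexity. Then $I(g'-g)\le0$ for all $g'\in\G_0$. If $I(\gamma_j-g)\le0$, then $g$ is also the minimizer on $\G_j$. This condition fails for at most one $j$, because the midpoint of any two distinct $\gamma_j$ lies in $\G_0$.

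Fix the random seed of the method and run it on $\G_0$. The run on $\G_j$ is identical for all but at most $k$ indices. Its output is at distance less than $1/50$ from at most $J/5+1$ of the $s_j$. So the method succeeds on at most $k+J/5+1<J/2$ problems. Averaging over the seed proves (i).

(ii) We may assume that $\omega(t_n)>0$. Choose $f\in\F$ such that $r'=f/\E_X[f]$ satisfies $\|r'-r\|\le t_n$ and $|\E_X[f]-\pi|\ge2\omega(t_n)/3$. The second problem has marginal $P$, posterior $f$, prior $\E_X[f]$ and positive law $r'P$.

Since $r\ge\epsilon$, the Kullback--Leibler divergence between the two laws of the data satisfies
\[
\mathrm{KL}\le n\,\E_X[(r'-r)^2/r]\le nt_n^2/\epsilon=\log(1/(4\delta)).
\]
By the Bretagnolle--Huber inequality \citep[Chapter~2]{tsybakov}, the two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2\ge2\delta$. We apply this to the test that picks the prior nearer to the estimate.
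\end{proof}

\section{Proofs of Propositions~\ref{p1} and~\ref{p2}}
In this section, constants may depend on the distribution.

\begin{proof}[Proof of Proposition~\ref{p1}]
(a) Let $p$ be a compactly supported Lipschitz density that is positive on the unit ball. Let $r(\bm{x})=r_0(1-|\bm{x}|)_+$, where $r_0$ makes $\E_X[r]=1$, and take $\pi=\pmx=(1-\epsilon)/r_0$. In the notation of the proof of Theorem~\ref{thm:pop}(iii), $T_\kappa=\{|\bm{x}|\le y/\kappa\}$. Hence $H(\kappa)\le Cy^d$ and $H(\kappa)\le H(1)<1$.

The averaging update subtracts $G(\kappa)\le yH(\kappa)$. So $y_k=\pi^{(k)}-\pmx$ stays positive, and
\[
y_{k+1}^{-d}\le y_k^{-d}\big(1-H(\pi^{(k)})\big)^{-d}\le y_k^{-d}\big(1+CH(\pi^{(k)})\big)\le y_k^{-d}+C.
\]
Summing over $k$ proves (a).

(b) The risk is $\E_X[\log(1+e^{\bm{\theta}^\top\bm{z}})]-\kappa\bm{\theta}^\top\E_1[\bm{z}]$. It is jointly continuous, and it is strictly convex in $\bm{\theta}$. Its minimizer over the compact set $\Theta$ is therefore continuous in $\kappa$. At $\kappa=\pi$ the minimizer is the true parameter, so it is interior for all $\kappa$ near $\pi$. There the derivative in the bias vanishes, which means $\E_X[f]=\kappa$.
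\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
(a) On $\{\eta=b\}$ we have $\kappa r-f\ge(c-1)b\ge by$. So we may take $\mu=b\sqrt{P(\eta=b)}$.

In (b) and (c), we let $\eta=\pi r$ be the true posterior and $c=\kappa/\pi\in[1,1/\pi]$. It suffices to show that $\|c\eta-f\|\ge\mu(c-1)$ for all such $c$ and all $f\in\F$. This gives both $\pmx=\pi$ and linear growth.

(b) The assumptions follow from compactness of $\Theta$ and the moment condition. Write $f_{\bm{\theta}}=\sigma(\bm{\theta}^\top\bm{z})$ and $\eta=f_{\bm{\theta}^*}$. If the claim fails, there are $c_j>1$ and $\bm{\theta}_j\in\Theta$ with $\|c_j\eta-f_{\bm{\theta}_j}\|=o(c_j-1)$. Along a subsequence, $(c_j,\bm{\theta}_j)\to(c,\bm{\theta})$, and $c\eta=f_{\bm{\theta}}$ on a set of positive Lebesgue measure. Both sides are real analytic, so they agree on $\mathbb{R}^d$. A non-constant $f_{\bm{\theta}}$ has supremum one on $\mathbb{R}^d$. Hence $c=1$ and $\bm{\theta}=\bm{\theta}^*$.

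Along a further subsequence, the normalized vectors $(c_j-1,\bm{\theta}_j-\bm{\theta}^*)$ converge to a unit vector $(a,\bm{w})$. The map $\bm{\theta}\mapsto f_{\bm{\theta}}$ is differentiable in $L_2(P)$, so $a\eta=\eta(1-\eta)\bm{w}^\top\bm{z}$ almost surely. By analyticity, $a(1+e^{\bm{\theta}^{*\top}\bm{z}})=\bm{w}^\top\bm{z}$ on $\mathbb{R}^d$. A non-constant exponential is not affine. Thus $a=0$ and $\bm{w}=0$, a contradiction.

(c) Assumption~\ref{a2} follows from Assumption~\ref{a4}. Write $\bm{x}=(u,w)$, where $u$ is a coordinate whose true component is non-constant. For a positive function $h$, put $o_h=1/h-1$ and
\[
\Phi(h)=o_h(u,w)\,o_h(u',w')-o_h(u,w')\,o_h(u',w).
\]
For $f\in\F$, the function $o_f=e^{-\lambda(f)}$ is a function of $u$ times a function of $w$. So $\Phi(f)=0$. In particular, $o_\eta=A_1(u)A_2(w)$, where neither factor is a.e.\ constant. Since $o_{c\eta}=(o_\eta+1-c)/c$,
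\[
\Phi(c\eta)=\frac{1-c}{c^2}\big(A_1(u)-A_1(u')\big)\big(A_2(w)-A_2(w')\big).
\]
The expression $\Phi$ is Lipschitz in the four values of $h$ on $[\epsilon,1/\epsilon]^4$. Hence $|\Phi(c\eta)|$ is at most $C$ times the sum of $|c\eta-f|$ over the four points. We integrate over $u,u',w,w'$ with respect to Lebesgue measure. As the density of $P$ is bounded below, this gives $c-1\le C\|c\eta-f\|$.
\end{proof}

\end{document}
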